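# Concordance-Assisted Learning on a Grid: Random Lattice Limits and the Gain from Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Concordance-assisted learning (CAL) estimates the coefficients of a linear treatment rule by comparing patients in pairs. Smoothed CAL (SMCAL) puts a sigmoid in place of the indicator in each comparison. Existing theory assumes either a continuous covariate or a fixed finite support. We ask how fine discrete covariates must be to behave like continuous ones, and whether smoothing changes the answer.

Suppose that $n$ patients have covariates on a grid with about $N$ points. For typical coefficients, CAL has its usual normal limit when $N\gg n^{1/2}$. When $N=O(n^{1/2})$, its rescaled set of maximizers converges to a polytope built from a random lattice and a Gaussian field. Smoothing essentially squares the resolution. For a smooth design, SMCAL reduces the error caused by the grid from $N^{-1}$ to $N^{-2+\epsilon}$, and it has the usual normal limit once $N\ge n^{1/4+\epsilon}$. No estimator improves the exponent $2$ over twice differentiable links. For the uniform design SMCAL attains the exponent $4/3$, which is sharp for two covariates. The gain is lost when the slope of the sigmoid reaches order $N$.

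## 1. Introduction

An individualized treatment rule chooses between two treatments using a patient's features. We observe independent copies $(Y_i,X_i,A_i)$, $i\le n$, of an outcome, a feature vector in $\mathbb R^d$ and a treatment in $\{0,1\}$. Without unmeasured confounding, the best rule treats when the *contrast function*
$$D(x)=E[Y\mid X=x,A=1]-E[Y\mid X=x,A=0]$$
is positive. For a known propensity score $\pi$ and a fixed function $\nu$, the variable
$$w_i=\frac{\{Y_i-\nu(X_i)\}\{A_i-\pi(X_i)\}}{\pi(X_i)\{1-\pi(X_i)\}}$$
has conditional mean $D(X_i)$. If $D(x)=Q(\beta^{*T}x)$ with $Q$ increasing, the best rule thresholds $\beta^{*T}x$. CAL, due to C. Fan et al. (2017), estimates $\beta^*$ by maximizing
$$\frac1{n(n-1)}\sum_{i\ne j}(w_i-w_j)\,\mathbf 1(\beta^TX_i>\beta^TX_j).$$

Following Han et al. (2017), A. Fan (2023) replaced the indicator by a sigmoid of slope $\alpha$ to ease the optimization. That paper has two separate theories. With continuous covariates it bounds the error of the coefficients, and smoothing appears as a source of bias. With discrete covariates it studies the ordering of the patients. Yet its simulations change little when uniform covariates are replaced by covariates with ten levels. This suggests our question: *where does the discrete case turn into the continuous one, and does the sigmoid move that boundary?*

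The table gives the answer for typical coefficients and a grid with about $N$ points.

| Method | Error caused by the grid | Usual normal limit |
|---|---|---|
| CAL | $N^{-1}$ | exactly when $N\gg n^{1/2}$ |
| SMCAL, uniform design | $N^{-4/3}$, up to logarithms | when $N\ge n^{3/8+\epsilon}$ |
| SMCAL, smooth design | $N^{-2+\epsilon}$ | when $N\ge n^{1/4+\epsilon}$ |
| Any estimator, worst link | at least $N^{-2}$ | impossible when $N\ll n^{1/4}$ |

Rank estimators are known to be asymptotically normal when one covariate is continuous. See Sherman (1993), Cavanagh and Sherman (1998) and, for growing dimension, Y. Fan et al. (2020). For discrete covariates, Komarova (2013) found sharp bounds on the coefficients of a binary choice model, including the case where one support becomes dense. Blevins (2015) and Khan et al. (2024) studied set estimators for such models, and the latter also treat rank correlation. Tang et al. (2012) let a one-dimensional grid grow with $n$ in the current status model and found three regimes. We borrow their asymptotic scheme. The idea that gaps between the values of a linear form are governed by a random lattice comes from Marklof (2000).

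Our results go beyond this literature in three ways. We obtain the normal limit under an arithmetic condition in place of a continuous covariate. We identify the limit law of CAL at and below its threshold. Finally, we show that smoothing locates $\beta^*$ far more precisely than the true ordering of the support does, with the optimal exponent. Horowitz (1992) showed that smoothing speeds up the maximum score estimator by reducing sampling noise. The gain here is different, since it persists with infinitely many observations.

Section 2 sets up the model, and Section 3 states the main results. Section 4 examines the uniform design, and Section 5 concludes. The proofs are in the supplementary material.

## 2. Methods

### 2.1 The Model Set-up

Fix $d\ge2$. Write $x=(x_1,\tilde x)$ and $\beta=(1,\theta)$, where $\theta$ lies in a compact set $\Theta\subset\mathbb R^{d-1}$. Let $\Theta_0$ be a closed cube in the interior of $\Theta$. With $F(t)=1/(1+e^{-t})$, define
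$$\hat C_\alpha(\theta)=\frac1{n(n-1)}\sum_{i\ne j}(w_i-w_j)F\{\alpha\beta^T(X_i-X_j)\},\qquad C_\alpha=E\hat C_\alpha .$$
The value $\alpha=\infty$ stands for CAL. Let $\hat\theta_\alpha$ be any measurable maximizer over $\Theta$, and let $\hat\Theta$ be the set of all maximizers for CAL. Throughout, either $\alpha=\infty$ or $\alpha=\alpha_n\to\infty$.

**Assumption 1.**

(A1) The density $f$ is positive and uniformly continuous on a bounded open convex set $\Omega$, and zero elsewhere. The vector $X$ lies on a translate of $m^{-1}\mathbb Z^d$, with probabilities $p(x)$ proportional to $f(x)$. Here $m=m_n\to\infty$, and we put $N=m^d$.

(A2) $E[w\mid X]=Q(\beta^{*T}X)$ with $\theta^*\in\Theta_0$. Moreover $|w|\le M$, $M^{-1}\le Q'\le M$ and $|Q''|\le M$.

(A3) $\operatorname{Var}(w\mid X=x)=\sigma^2(x,\theta^*)$, where $\sigma$ is positive and continuous on $\bar\Omega\times\Theta_0$.

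We call $\theta^*$ *typical* when it is drawn once from a bounded density on $\Theta_0$, with $Q$ fixed. Probabilities then refer to the joint law of $\theta^*$ and the data. The estimators do not use this density.

### 2.2 The Lattice of Pairwise Differences

Moving $\theta$ by $1/T$ only affects comparisons between patients whose indices differ by $O(1/T)$. We therefore stretch the index direction and define
$$\Lambda_T=\{(T\beta^{*T}z,\ \tilde z):z\in m^{-1}\mathbb Z^d\}.$$
This lattice has covolume $T/N$. Its dual lattice is
$$\Lambda_T^*=\{(qm/T,\ m(l-q\theta^*)):q\in\mathbb Z,\ l\in\mathbb Z^{d-1}\}.$$
Let $\Delta(T)$ be the smallest sup norm of a nonzero dual vector. Writing $\|\cdot\|$ for the sup-norm distance to the nearest integer vector,
$$\Delta(T)=m\wedge\min_{q\ge1}\max\{qm/T,\ m\|q\theta^*\|\}.$$

The function $\Delta$ is nonincreasing. For typical $\theta^*$ and $K<m$, a union bound over $q\le KT/m$ gives
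$$P\{\Delta(T)\le K\}\lesssim (KT/m)(K/m)^{d-1}=K^dT/N. \tag{2.1}$$
Here and below, $\lesssim$ hides constants that do not depend on $n$.

## 3. Limit Laws and Convergence Rates of the Estimated Coefficients

### 3.1 The Gaussian Regime

In this subsection $\theta^*$ and $Q$ are nonrandom and may depend on $n$. We assume that $\theta^*\to\theta_0$ and that $Q'\to Q_0'$ locally uniformly. For $v\in\mathbb R^{d-1}$, put $z_0(v)=(-\theta_0^Tv,v)$ and
$$a(v)=\int Q_0'(\beta_0^Tx)f(x)f(x-z_0(v))\,dx,\qquad g_v(x)=f(x-z_0(v))-f(x+z_0(v)).$$
The set $\mathcal V=\{a>0\}=\{v:z_0(v)\in\Omega-\Omega\}$ is bounded, open, convex and symmetric. Define
$$\Gamma=\int vv^Ta(v)\,dv,\qquad \chi(x)=\int v\,g_v(x)\,dv,\qquad \Sigma=\int\chi\chi^T\sigma^2(\cdot,\theta_0)f .$$
The matrix $\Gamma$ is positive definite. Let $e_i=w_i-Q(\beta^{*T}X_i)$.

**Theorem 1 (Asymptotic Expansion).** *Assume (A1), (A2) and $\Delta(\alpha\wedge\sqrt n)\to\infty$. Put $b_n=\nabla C_\alpha(\theta^*)$ if $\alpha<\sqrt n$, and $b_n=0$ otherwise. Then*
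$$\hat\theta_\alpha-\theta^*=\Gamma^{-1}\Big\{b_n+\frac1n\sum_{i=1}^ne_i\chi(X_i)\Big\}+o_P(|b_n|+n^{-1/2}).$$
*If also (A3) holds and $\sqrt n\,b_n\to0$, then*
$$\sqrt n(\hat\theta_\alpha-\theta^*)\Rightarrow\mathcal N(0,\Gamma^{-1}\Sigma\Gamma^{-1}). \tag{3.1}$$

*Remark 1.* Suppose $X$ has density $f$, and let $f_U$ be the density of $U=\beta_0^TX$. Then
$$\chi(X)=2f_U(U)(\tilde X-E[\tilde X\mid U]),\qquad \Gamma=2E[Q_0'(U)f_U(U)\operatorname{Var}(\tilde X\mid U)].$$
So (3.1) is the classical limit for continuous covariates.

*Remark 2.* By the Arzelà–Ascoli theorem, every sequence of models satisfying (A2) has a subsequence along which $\theta^*$ and $Q'$ converge. Rates derived from Theorem 1 are therefore uniform in the link.

### 3.2 The Unsmoothed Case

Let $\theta^*$ be typical and take $\theta_0=\theta^*$. Independently, draw a lattice $\Lambda\subset\mathbb R^d$ of covolume one from the Haar probability measure. Given both, let $\Xi$ be a centered Gaussian field with
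$$E\,\Xi(v)\Xi(v')=\int g_vg_{v'}\,\sigma^2(\cdot,\theta_0)f .$$
For $\kappa\ge0$, define
$$Z_\kappa(h)=-2\sum_{(t,v)\in\Lambda:\ t>0,\ v\in\mathcal V}\{t\,a(v)+\kappa\,\Xi(v)\}\,\mathbf 1(t+h^Tv<0).$$
The hyperplanes $t+h^Tv=0$ in this sum form a locally finite family. They cut $\mathbb R^{d-1}$ into open convex *cells*, and $Z_\kappa$ is constant on each cell.

**Theorem 2 (Limit Laws of CAL).** *Let Assumption 1 hold and let $\theta^*$ be typical.*

*(a) If $N/\sqrt n\to\infty$, the conditional law of $\sqrt n(\hat\theta_\infty-\theta^*)$ given $\theta^*$ converges in probability to the normal law in (3.1).*

*(b) Let $N/\sqrt n\to\kappa\in[0,\infty)$. Almost surely, exactly one cell $\mathcal P_\kappa$ maximizes $Z_\kappa$, and it is bounded. In the Hausdorff metric on closures,*
$$N(\hat\Theta-\theta^*)\Rightarrow\mathcal P_\kappa .$$
*The cell $\mathcal P_0$ is the one containing the origin.*

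*Remark 3.* In case (b), no rule that picks a point using only $\hat\Theta$ has error $o_P(1/N)$. The proof shows that, with probability tending to one, $\hat\Theta$ is a cell of the fixed arrangement $\{\theta:\beta^Tx=\beta^Tx'\}$, where $x\ne x'$ range over the support. Its volume has order $N^{1-d}$. Only $O(N^{d-1}/\epsilon)$ cells have volume above $\epsilon N^{1-d}$. The probability that $\theta^*$ lies within $\delta/N$ of one of their chosen points is $O(\delta^{d-1}/\epsilon)$.

### 3.3 The Smoothed Case

We use the arithmetic condition
$$\inf_{q\ge1}q^{1+\delta}\|q\theta^*\|^{d-1}>0\quad\text{for every }\delta>0. \tag{3.2}$$
It holds for Lebesgue almost every $\theta^*$, by the Borel–Cantelli lemma.

**Theorem 3 (Error Rate of SMCAL).** *Assume (A1) and (A2).*

*(a) Let $f\in C^\infty(\mathbb R^d)$, let $\theta^*$ be fixed and satisfy (3.2), and let $\alpha\le N^{1-\epsilon}$ for some $\epsilon>0$. Then*
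$$|b_n|\lesssim\alpha^{-2}\sqrt{\log\alpha}.$$

*(b) Let $f$ be uniform on a box with sides parallel to the axes, let $\theta^*$ be typical, and let $\alpha=o(N)$. Then*
$$|b_n|=O_P\big\{(\alpha^{-2}+\alpha N^{-2})(\log N)^{2d+1}\big\}.$$

*In both cases $|\hat\theta_\alpha-\theta^*|=O_P(n^{-1/2}+|b_n|)$.*

Taking $\alpha=N^{1-\epsilon/3}$ in (a) and $\alpha=N^{2/3}$ in (b) gives the two SMCAL rows of the table, with (A3) added for the normal limit. The next result shows that the exponent $2$ is optimal, even after an arbitrary exceptional set of coefficients is discarded.

**Theorem 4 (Lower Bound).** *Assume (A1), let $M$ be large enough and let $c_0>0$. There is $c>0$ such that the following holds for all large $m$ and every $\mathcal G\subset\Theta_0$ of measure at least $c_0$. A single law of $(X,w)$ satisfies Assumption 1 for two values $\theta,\theta'\in\mathcal G$ with $|\theta-\theta'|\ge2cN^{-2}$. Hence, for every $n$, every estimator has error at least $cN^{-2}$ with probability at least $1/2$ at one of them.*

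The restriction on $\alpha$ in Theorem 3 is also needed.

**Theorem 5 (Steep Sigmoids).** *Let Assumption 1 hold, let $\theta^*$ be typical, and let $N/\sqrt n\to0$. If $\alpha<\infty$ and $\liminf\alpha/N>0$, then*
$$\lim_{\epsilon\downarrow0}\limsup_nP\{|\hat\theta_\alpha-\theta^*|\le\epsilon/N\}=0 .$$

*Remark 4.* For a smooth design and very large $n$, the error thus falls almost to $N^{-2}$ as the exponent of $\alpha$ approaches one. It returns to at least $N^{-1}$ at $\alpha\asymp N$. The discrete theory of A. Fan (2023) takes $\alpha$ larger than the reciprocal of the smallest gap between index values, and this gap is typically $O(1/N)$. That choice aims at the ordering of the patients. Estimating the coefficients calls for a sigmoid that is wider than the gaps.

## 4. The Uniform Design

The discrete simulation of A. Fan (2023) has two active covariates, a uniform grid and a linear contrast. In this setting, with typical coefficients, both terms in Theorem 3(b) are present.

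**Theorem 6 (Sharpness of the Exponent 4/3).** *Let $d=2$ and $Q(u)=u$, and let Assumption 1 hold. Let $X$ be uniform on $\{(j-\frac12)/m:1\le j\le m\}^2$, and let $\theta^*$ be uniform on $[1/4,3/4]$. If $N^{4/3}/\sqrt n\to0$ and $\alpha=o(N)$, then for some $c>0$,*
$$\liminf_nP\{|\hat\theta_\alpha-\theta^*|\ge c(\alpha^{-2}+\alpha N^{-2})\}>0 .$$

Together with Theorem 5, this shows that no deterministic sequence of finite slopes $\alpha\to\infty$ gives error $o_P(N^{-4/3})$.

*Remark 5.* The loss comes from the edge of the box and can be removed. Keep patient $i$ with probability proportional to $f_1(X_i)$, where $f_1$ is a smooth density that is positive exactly on an open ball inside the box. The retained sample has size of order $n$, and Theorem 3(a) applies to it.

*Remark 6.* The coefficients in that simulation correspond to $\theta^*=1$, which is not typical. The CAL criterion is constant on $(1-1/m,1)$ and on $(1,1+1/m)$, and its value at $1$ is the average of these two constants. So $\hat\Theta$ always contains a point at distance at least $\frac12N^{-1/2}$ from $\theta^*$. Some condition on $\theta^*$ is therefore unavoidable in Theorem 2.

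## 5. Conclusions

For typical coefficients, the passage from discrete to continuous covariates is governed by the total number $N$ of grid points. CAL makes this passage at $N\asymp n^{1/2}$, through a random lattice limit. For smooth designs SMCAL makes it at $N=n^{1/4+o(1)}$, which is as early as any estimator can. Our results concern global maximizers of the unpenalized criterion in fixed dimension. They do not cover variable selection or the convergence of a particular algorithm.

## SUPPLEMENTARY MATERIAL

## 6. Proofs

Let $R$ be the diameter of $\Omega$. For $z\in m^{-1}\mathbb Z^d$, write $u=\beta^{*T}z$ and $v=\tilde z$. Once $T$ is chosen, we identify $z$ with $y=(t,v)=(Tu,v)\in\Lambda_T$.

*Lattice sums.* The covering radius of a lattice in $\mathbb R^d$, multiplied by the length of its shortest nonzero dual vector, is at most $d/2$ (Banaszczyk, 1993). Let $[y]$ be a point of $\Lambda_T$ nearest to $y\in\mathbb R^d$. Then
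$$\frac TN\sum_{y\in\Lambda_T}\phi(y)=\int\phi([y])\,dy,\qquad |[y]-y|\le\frac d{2\Delta(T)}. \tag{6.1}$$
If $\Delta(T)$ is bounded below, it follows that
$$\sup_s\frac TN\,\#\{(t,v)\in\Lambda_T:|t-s|\le1,\ |v|\le R\}\lesssim1. \tag{6.2}$$

*Decomposition of the criterion.* Put $S_\alpha(u)=\tanh(\alpha u/2)$ and $S_\infty=\operatorname{sgn}$. Define
$$\hat H(z)=\frac1{n(n-1)}\sum_{i\ne j}(w_i-w_j)\mathbf 1(X_i-X_j=z).$$
This function is odd and vanishes outside $\Omega-\Omega$. Oddness gives
$$\hat C_\alpha(\theta^*+\eta)=\tfrac12\sum_z\hat H(z)S_\alpha(u+\eta^Tv). \tag{6.3}$$
The Hoeffding decomposition of $\hat H$ is
$$\hat H(z)=N^{-1}u\,a_n(z)+N^{-1}n^{-1/2}\,\Xi_n(z)+H_2(z). \tag{6.4}$$
Here $H_2$ is the degenerate part, and
$$a_n(z)=N\sum_xp(x)p(x-z)\int_0^1Q'(\beta^{*T}x-su)\,ds .$$
The variable $\Xi_n(z)$ is $n^{-1/2}$ times the centered sum, over the sample, of
$$Np(x-z)\{w-Q(\beta^{*T}x-u)\}-Np(x+z)\{w-Q(\beta^{*T}x+u)\}.$$

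Since $Np(x)=\{1+o(1)\}f(x)$, we have
$$0\le a_n\lesssim1,\qquad E\,\Xi_n(z)^2\lesssim1,\qquad E H_2(z)^2\lesssim (Nn^2)^{-1}.$$
Put $\Xi_n^0(v)=n^{-1/2}\sum_ie_ig_v(X_i)$. The density $f$ is bounded and is continuous off the null set $\partial\Omega$. Convergence of Riemann sums therefore gives
$$a_n(z_n)\to a(v),\qquad E|\Xi_n(z_n)-\Xi^0_n(v)|^2\to0\qquad\text{whenever }z_n\to z_0(v). \tag{6.5}$$

*The sigmoid.* We have $|S_1'(t)|+|S_1''(t)|\lesssim e^{-|t|}$. Uniformly over $\gamma\in[1,\infty]$ and bounded $s$, we also have $|S_\gamma(t+s)-S_\gamma(t)|\lesssim e^{-|t|}$. Since $dS_\gamma/2$ is a symmetric probability measure,
$$\int\{S_\gamma(t+s)-S_\gamma(t)\}\,dt=2s,\qquad\int t\{S_\gamma(t+s)-S_\gamma(t)\}\,dt=-s^2. \tag{6.6}$$

The next two lemmas are in the setting of Section 3.1.

**Lemma 7.** *Suppose $T\to\infty$, $T\le\alpha$ and $\Delta(T)\to\infty$. Uniformly in $|\eta|\le1/T$,*
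$$C_\alpha(\theta^*+\eta)-C_\alpha(\theta^*)=-\tfrac12\eta^T\Gamma\eta+o(T^{-2}).$$
*If $T=\alpha$, then also $\alpha\nabla C_\alpha(\theta^*)\to0$, and $\nabla^2C_\alpha(\theta^*+\eta)\to-\Gamma$ uniformly in the same range.*

*Proof.* Put $h=T\eta$ and $\gamma=\alpha/T$. By (6.3) and (6.4),
$$T^2\{C_\alpha(\theta^*+\eta)-C_\alpha(\theta^*)\}=\frac T{2N}\sum_{\Lambda_T}t\,a_n\,\{S_\gamma(t+h^Tv)-S_\gamma(t)\}.$$
It suffices to consider subsequences along which $h$ converges and $\gamma$ converges in $[1,\infty]$. Write the sum as an integral by (6.1). For fixed $y=(t,v)$, the difference $z$ corresponding to $[y]$ tends to $z_0(v)$, so (6.5) applies. The integrand is bounded by a multiple of $(1+|t|)e^{-|t|}\mathbf 1(|v|\le R+1)$. Dominated convergence and (6.6) give the limit $-\frac12\int(h^Tv)^2a(v)\,dv$.

When $\gamma=1$, apply the same argument to the first two derivatives in $h$. The limits follow from $\int tS_1'(t)\,dt=0$ and $\int tS_1''(t+s)\,dt=-2$. ∎

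Let $L_1(\eta)$ and $L_2(\eta)$ be the contributions of $\Xi_n$ and $H_2$ to $\hat C_\alpha(\theta^*+\eta)-\hat C_\alpha(\theta^*)$.

**Lemma 8.** *Suppose $r\to\infty$, $r\lesssim\sqrt n$ and $\liminf\Delta(\alpha\wedge r)>0$. For $\delta\ge1/r$,*
$$E\sup_{|\eta|\le\delta}|L_1(\eta)|\lesssim\delta/\sqrt n,\qquad E\sup_{|\eta|\le\delta}|L_2(\eta)|\lesssim\sqrt\delta/n. \tag{6.7}$$
*Suppose further that $C_\alpha(\theta^*+\eta)-C_\alpha(\theta^*)\sim-\frac12\eta^T\Gamma\eta$ whenever $\eta\to0$ and $r|\eta|\to\infty$. Then*
$$\lim_{K\to\infty}\limsup_nP\Big[\sup_{\theta\in\Theta:\ r|\theta-\theta^*|\ge K}r^2\{\hat C_\alpha(\theta)-\hat C_\alpha(\theta^*)\}\ge-1\Big]=0. \tag{6.8}$$

*Proof.* Take $T=\alpha\wedge\delta^{-1}$, so that $\Delta(T)$ is bounded below. The sigmoid bounds give
$$\mathcal K(z):=\mathbf 1(|z|\le R)\sup_{|\eta|\le\delta}|S_\alpha(u+\eta^Tv)-S_\alpha(u)|\lesssim\delta Te^{-|t|}.$$
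By (6.2), $N^{-1}\sum_z\mathcal K(z)\lesssim\delta$. The triangle inequality now proves the bound for $L_1$.

For $L_2$ we use the maximal inequality for degenerate U-processes of order two (Nolan and Pollard, 1987; Chen and Kato, 2020, Section 5). For a VC-subgraph class of symmetric kernels, the expected supremum of the degenerate part is at most a constant times $n^{-1}$ times the $L^2$ norm of the envelope. The constant depends only on the VC index.

Our kernels are obtained from linear functions of $X_1-X_2$ by applying a monotone map, subtracting a fixed function and multiplying by $w_1-w_2$. Their VC index is thus bounded in terms of $d$. They have envelope $2M\mathcal K$. Since $\mathcal K\le2$ and $P(X_1-X_2=z)\lesssim1/N$, we have $E\mathcal K(X_1-X_2)^2\lesssim\delta$. This proves (6.7).

Next we claim that, for some $c,K_0>0$ and all large $n$,
$$C_\alpha(\theta^*+\eta)-C_\alpha(\theta^*)\le-c|\eta|^2\quad\text{if }\theta^*+\eta\in\Theta\text{ and }r|\eta|\ge K_0 .$$
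Otherwise there is a subsequence with $r|\eta|\to\infty$ along which the left side is at least $-o(|\eta|^2)$. The hypothesis excludes $\eta\to0$. If $\theta^*+\eta\to\theta\ne\theta_0$, the left side tends to
$$-E\big[\,|Q_0(\beta_0^TX_1)-Q_0(\beta_0^TX_2)|\ \mathbf 1\{\beta\text{ and }\beta_0\text{ order }X_1,X_2\text{ differently}\}\big],$$
where $X_1,X_2$ are independent with density $f$. This limit is negative, which proves the claim.

For large $K$, consider the shell $\delta/2\le|\eta|\le\delta$ with $\delta=2^jK/r$. By the claim, (6.7) and Markov's inequality, it contributes probability $\lesssim1/(\delta\sqrt n)\lesssim2^{-j}/K$ to (6.8). Summing over $j\ge1$ finishes the proof. ∎

### 6.1 Proofs of Section 3.1

*Proof of Theorem 1.* We first show that, for every sequence $\eta\to0$,
$$C_\alpha(\theta^*+\eta)-C_\alpha(\theta^*)=b_n^T\eta-\tfrac12\eta^T\Gamma\eta+o(|\eta|^2+n^{-1}). \tag{6.9}$$
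Apply Lemma 7 with $T=\alpha\wedge\sqrt n\wedge|\eta|^{-1}$. If $T=\alpha<\sqrt n$, then (6.9) is Taylor's theorem. Otherwise $T^{-2}\le|\eta|^2+n^{-1}$. Also $b_n^T\eta=o(T^{-2})$, because $b_n$ is either zero or $o(1/\alpha)$. So (6.9) holds in both cases.

Put $r=(|b_n|+n^{-1/2})^{-1}$. By (6.9), Lemma 8 applies and gives $r(\hat\theta_\alpha-\theta^*)=O_P(1)$. It also gives $r^2L_2(h/r)=o_P(1)$, uniformly over bounded $h$.

For $L_1$, take $T=\alpha\wedge r$ and
$$k_h(t,v)=(r/T)\{S_{\alpha/T}(t+Th^Tv/r)-S_{\alpha/T}(t)\}.$$
By (6.1),
$$r\sqrt n\,L_1(h/r)=\tfrac12\int\Xi_n([y])\,k_h([y])\,dy .$$
Only $|v|\le R+1$ matters, and there $|k_h|\lesssim e^{-|t|}$ uniformly over bounded $h$. By (6.5) and dominated convergence, we may replace $\Xi_n([y])$ by $\Xi^0_n(v)$ with a uniform error $o_P(1)$.

Let $\rho=1/\Delta(T)$. Uniformly in $h$ and $v$,
$$\int|k_h([y])-k_h(y)|\,dt\lesssim\rho .$$
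If $T=r$, this follows from monotonicity of $S_{\alpha/T}$ and the first identity in (6.6), since each argument moves by $O(\rho)$. If $T=\alpha$, it follows from $|\nabla k_h|\lesssim e^{-|t|}$. So we may also replace $k_h([y])$ by $k_h(y)$.

Since $\int k_h\,dt=2h^Tv$, we obtain, uniformly over bounded $h$,
$$r^2\{\hat C_\alpha(\theta^*+h/r)-\hat C_\alpha(\theta^*)\}=h^T\zeta_n-\tfrac12h^T\Gamma h+o_P(1),$$
where $\zeta_n=r\{b_n+n^{-1}\sum_ie_i\chi(X_i)\}=O_P(1)$. Comparing the maximizer with $h=\Gamma^{-1}\zeta_n$ proves the expansion.

The function $\chi$ is bounded. It is continuous on $\Omega$, because a hyperplane through a point of $\Omega$ meets $\partial\Omega$ in a set of $(d-1)$-dimensional measure zero. Under (A3), the covariance of $e_i\chi(X_i)$ therefore tends to $\Sigma$. Lindeberg's theorem gives (3.1). ∎

### 6.2 Proofs of Section 3.2

*Proof of Theorem 2.* (a) By (2.1), $\Delta(\sqrt n)\to\infty$ in probability. Every subsequence has a further subsequence along which this holds almost surely. Apply Theorem 1 conditionally on $\theta^*$.

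(b) We proceed in four steps.

*Step 1: the lattice.* We have
$$\Lambda_N=\{(m^{d-1}(k_1+\theta^{*T}\tilde k),\ \tilde k/m):k\in\mathbb Z^d\}.$$
The equidistribution theorem for horospheres states that, if $\theta^*$ has a density, then $(\theta^*,\Lambda_N)\Rightarrow(\theta^*,\Lambda)$ with $\Lambda$ Haar distributed and independent of $\theta^*$. This is Theorem 4 of Marklof (2010), applied on each unit cube that meets $\Theta_0$.

By Skorokhod's representation, it suffices to treat deterministic sequences with $\theta^*\to\theta_0$ and $\Lambda_N=B_n\Lambda$, where the matrices $B_n$ tend to the identity. We may discard a null set of limits $(\theta_0,\Lambda)$. The nonzero points of a Haar lattice, and those of its dual, almost surely avoid any given Lebesgue null set. So we assume that no nonzero point of $\Lambda$ or $\Lambda^*$ has a zero coordinate, and that no point of $\Lambda$ has $v\in\partial\mathcal V$.

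*Step 2: localization.* Clearly $\Delta(N)$ is bounded below. We claim that $\Delta(T)\to\infty$ whenever $T=o(N)$. Otherwise, along a subsequence, $\Lambda_N^*$ contains bounded nonzero vectors whose first coordinates tend to zero. A limit point of these vectors is a nonzero vector of $\Lambda^*$ with first coordinate zero, which we have excluded. Lemma 7 with $T=1/|\eta|$ now verifies the hypothesis of Lemma 8. Thus (6.8) holds with $r=N$.

*Step 3: the local process.* For $y=(t,v)\in\Lambda$, let $W_n(y)$ be $N^2\hat H$ at the difference corresponding to $B_ny$. We have $N^2H_2=O_P(N^{3/2}/n)=o_P(1)$. By (6.4), (6.5) and Lindeberg's theorem,
$$W_n(y)\Rightarrow t\,a(v)+\kappa\,\Xi(v), \tag{6.10}$$
jointly over finitely many $y$. If $v\notin\overline{\mathcal V}$, then $W_n(y)=0$ for large $n$.

Write $(1,h^T)B_n=c_n(h)(1,\phi_n(h)^T)$. On bounded sets $c_n$ is eventually positive, and $\phi_n$ and $\phi_n^{-1}$ tend uniformly to the identity. By (6.3), on any bounded set and for large $n$,
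$$N^2\{\hat C_\infty(\theta^*+h/N)-\hat C_\infty(\theta^*)\}=\sum_{y\in\Lambda:\ t>0,\ v\in\mathcal V}W_n(y)\{\operatorname{sgn}(t+\phi_n(h)^Tv)-1\}.$$
Only a fixed finite set of $y$ contributes. After the change of variable $\phi_n$, the criterion therefore has the same cells as $Z_\kappa$, and its values on them converge jointly to those of $Z_\kappa$.

At a point on a hyperplane, the criterion is the average of its values on two distinct cells. These are reached by moving slightly in two opposite generic directions. Such a point cannot be a maximizer when the best cell is unique.

Apply (6.8) and the portmanteau theorem at a countable dense set of points off the hyperplanes. With probability tending to one as $K\to\infty$, we get $Z_\kappa\le-1$ on every cell that meets $\{|h|>K\}$. Since $Z_\kappa(0)=0$, a maximizing cell exists and is bounded.

*Step 4: uniqueness.* If $\kappa=0$, every weight $t\,a(v)$ is positive, so the cell of the origin is the only maximizer.

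Let $\kappa>0$, and take $h,h'$ in different cells. Put $c_y=\operatorname{sgn}(t+h^Tv)-\operatorname{sgn}(t+h'^Tv)$. The variable $Z_\kappa(h)-Z_\kappa(h')$ is Gaussian with variance $\kappa^2\int(\sum c_yg_v)^2\sigma^2f$, where the sum is over $t>0$ and $v\in\mathcal V$. A change of variables gives
$$\int(h-h')^T\tilde x\,\sum c_yg_v(x)\,f(x)\,dx=\sum c_y\,(h-h')^Tv\int f(x)f(x-z_0(v))\,dx .$$
Each nonzero $c_y$ has the sign of $(h-h')^Tv$, and at least one $c_y$ is nonzero. The right side is therefore positive, and so is the variance. Hence the countably many cells have distinct values almost surely.

Outside an event of arbitrarily small probability, both maximizations are over the same finite list of bounded cells. The values converge jointly and the limiting maximum is unique. This proves (b). ∎

### 6.3 Proofs of Section 3.3

Put $\psi(t)=tF'(t)$, and let $\hat\phi(s)=\int\phi(t)e^{-2\pi ist}dt$ denote the Fourier transform. The transform of $F'$ is $2\pi^2s/\sinh(2\pi^2s)$. So $i\hat\psi$ is real and odd, it has no zero except at the origin, and
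$$|\hat\psi(s)|\lesssim(1\wedge|s|)\,e^{-|s|}. \tag{6.11}$$

*Proof of Theorem 3.* In (b), $\Delta(\alpha)\to\infty$ in probability by (2.1). In (a), either $\Delta(\alpha)=m$, or some $1\le q\le\alpha$ satisfies $q\|q\theta^*\|^{d-1}\le\Delta(\alpha)^d\alpha/N$. By (3.2), $\Delta(\alpha)\ge N^{\epsilon'}$ for some $\epsilon'>0$ and all large $n$. In view of Theorem 1, it remains to bound
$$b=\nabla C_\alpha(\theta^*)=E\big[\{Q(U_1)-Q(U_2)\}\,\alpha F'\{\alpha(U_1-U_2)\}(\tilde X_1-\tilde X_2)\big],$$
where $U_i=\beta^{*T}X_i$ and $\theta^*$ is held fixed.

*Step 1: the link.* Let $G$ be a Lipschitz function that equals $Q'$ on a fixed interval containing all index values. We can take its support and its Lipschitz constant to be bounded independently of $Q$. Choose a Schwartz function $\varrho$ with integral one and $\hat\varrho$ supported in $[-1,1]$. Then $G_\alpha=G*\alpha\varrho(\alpha\,\cdot)$ satisfies $|G-G_\alpha|\lesssim1/\alpha$.

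With $u=U_1-U_2$ and $t=\alpha u$,
$$Q(U_1)-Q(U_2)=G_\alpha(U_1)\,u+O\{\alpha^{-2}(|t|+t^2)\}.$$
By (6.2) with $T=\alpha$, this gives $b=b'+O(\alpha^{-2})$, where
$$b'=E\big[G_\alpha(U_1)\,\psi\{\alpha(U_1-U_2)\}\,(\tilde X_1-\tilde X_2)\big].$$

*Step 2: Fourier inversion.* Let $\varphi(\xi)=Ee^{2\pi i\xi^TX}$. Then
$$|\varphi(\xi)|+|\nabla\varphi(\xi)|\lesssim\prod_{j=1}^d\{1+\operatorname{dist}(\xi_j,m\mathbb Z)\}^{-k}.$$
In (a) this holds for every $k$, by Poisson summation. In (b) it holds for $k=1$, by summation by parts in each coordinate. Define
$$\Psi(\tau)=\prod_{j=1}^d\{1+\operatorname{dist}(\tau\beta_j^*,m\mathbb Z)\}^{-1},\qquad\lambda(\tau)=(1+|\tau|)e^{-|\tau|/\alpha},\qquad I=\int\lambda\Psi^{2k}.$$
Insert the Fourier integrals of $G_\alpha$ and $\psi$ into $b'$. Independence of $X_1$ and $X_2$, together with (6.11), gives
$$|b'|\lesssim\alpha^{-2}\int_{|\omega|\le\alpha}|\hat G(\omega)|\int\lambda(\tau)\Psi(\tau)^k\Psi(\tau+\omega)^k\,d\tau\,d\omega .$$

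For $|\omega|\le\alpha$ we have $\lambda(\tau)\le e(1+|\omega|)\lambda(\tau+\omega)$. By the Cauchy–Schwarz inequality, the inner integral is $\lesssim(1+|\omega|)^{1/2}I$. Plancherel's theorem gives $\int(1+|\omega|)^2|\hat G|^2\lesssim1$. A second use of Cauchy–Schwarz yields
$$|b|\lesssim\alpha^{-2}\big(1+I\sqrt{\log\alpha}\,\big). \tag{6.12}$$
The quantity $I$ does not involve the link.

Since $\beta_1^*=1$, we have $\Psi(\tau)\le(1+|\tau|)^{-1}$ for $|\tau|\le m/2$. This range contributes $O(1)$ to $I$ if $k\ge2$, and $O(\log m)$ if $k=1$.

*Step 3: high frequencies in (a).* For $|\tau|>m/2$, write $\tau=qm+s$ with $q\ne0$ and $|s|\le m/2$. Let $\Delta=\Delta(\alpha)$. By definition, either $|q|m/\alpha\ge\Delta$ or $m\|q\theta^*\|\ge\Delta$.

In the first case $|\tau|\ge\alpha\Delta/2$. In the second case, some $j\ge2$ has $\operatorname{dist}(\tau\beta_j^*,m\mathbb Z)\ge\Delta-O(|s|)$. The first factor of $\Psi$ is $(1+|s|)^{-1}$, so $\Psi(\tau)\lesssim1/\Delta$. The contribution to $I$ is therefore $\lesssim\alpha^2(e^{-\Delta/4}+\Delta^{-2k})$. This is $O(1)$ when $k\ge1/\epsilon'$, and (6.12) proves (a).

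*Step 4: high frequencies in (b).* Put
$$J=\int_{|\tau|>m/2}e^{-|\tau|/(4\alpha)}\Psi(\tau)\,d\tau .$$
The logarithm of the integrand has a bounded Lipschitz constant, so the integrand is $\lesssim J$ throughout this range. Since $\lambda(\tau)\lesssim\alpha e^{-|\tau|/(2\alpha)}$, the contribution to $I$ is $\lesssim\alpha J^2$.

For $|\tau|>m/2$ and $j\ge2$, the $j$th factor of $\Psi$ is periodic in $\beta_j^*$. Its period is at most $2$, and its mean is $O(m^{-1}\log m)$. The first factor has integral $O(\log m)$ over each period in $\tau$. Averaging over $\theta^*$ gives
$$EJ\lesssim\Big(\frac{\log m}m\Big)^{d-1}\log m\sum_{q\ge1}e^{-(q-1/2)m/(4\alpha)}\lesssim\frac{\alpha(\log m)^d}N .$$
Markov's inequality and (6.12) prove (b). ∎

*Proof of Theorem 4.* Let $\varepsilon(\theta)$ be the minimum of $|\beta^Tz|$ over $z\in m^{-1}\mathbb Z^d$ with $0<|z|\le R$. Fix $s>0$. For large $m$, the inequality $|\beta^Tz|\le s/N$ forces $\tilde z\ne0$.

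There are $O(m^{d-1})$ choices of $\tilde z$. Each allows $O(m|\tilde z|)$ choices of $z_1$, and each such $z$ satisfies the inequality on a subset of $\Theta_0$ of measure $O\{s/(N|\tilde z|)\}$. Hence $\{\varepsilon\le s/N\}$ has measure $O(s)$. Fix $s$ so small that $\mathcal G'=\mathcal G\cap\{\varepsilon>s/N\}$ has measure at least $c_0/2$.

Cover $\Theta_0$ by a grid of cubes of diameter $c_1N^{-2}$. In one of them, $\mathcal G'$ has relative measure bounded below. So there are $\theta,\theta'\in\mathcal G'$ with
$$2cN^{-2}\le|\theta-\theta'|\le c_1N^{-2}.$$
Take a smooth function $\phi$ supported in $[-1,1]$ with $\phi(0)=1$, and set
$$Q(u)=u+\sum_{x:\ p(x)>0}(\theta'-\theta)^T\tilde x\ \phi\{2N(u-\beta^Tx)/s\}.$$
The summands have disjoint supports. Thus $Q'\to1$ uniformly, and $|Q''|\lesssim c_1/s^2$, which is below $M$ for small $c_1$. Moreover $Q(\beta^Tx)=\beta'^Tx$ on the support of $X$.

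Let $w$ equal $\beta'^TX$ plus an independent random sign. This law satisfies Assumption 1 with coefficient $\theta$ and link $Q$. It also does so with coefficient $\theta'$ and the identity link. ∎

*Proof of Theorem 5.* We may assume that $\gamma_n=\alpha/N\to\gamma\in(0,\infty]$. Make the reduction in Step 1 of the proof of Theorem 2. The gradient of $\hat C_\alpha$ at $\theta^*+h/N$ is a positive multiple of
$$\mathcal S_n(h)=\sum_{(t,v)\in\Lambda_N}N^2\hat H\cdot F'\{\gamma_n(t+h^Tv)\}\,v .$$
It suffices to find, for almost every $(\theta_0,\Lambda)$, a fixed ball around the origin on which $\mathcal S_n$ has no zero with probability tending to one. We use (6.2), the bound $E|N^2\hat H|\lesssim1+|t|$, and (6.10) with $\kappa=0$.

*The case $\gamma=\infty$.* By Minkowski's theorem, $\Lambda$ has a nonzero point with $v\in\mathcal V$. Let $(t_0,v_0)$ be the one with the smallest positive $t$. It is unique, and $v_0\ne0$.

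Apart from the two terms corresponding to $\pm(t_0,v_0)$, every nonzero term eventually has $|t|\ge t_0+c$ for some $c>0$. Also $e^{-|s|}/4\le F'(s)\le e^{-|s|}$. Divide $\mathcal S_n(h)$ by the factor $F'$ of the two leading terms. On a small ball, the quotient tends uniformly in probability to $2t_0a(v_0)v_0\ne0$.

*The case $\gamma<\infty$.* Now $\mathcal S_n$ converges locally uniformly in probability to a continuous function. The first coordinate of this limit at $h=0$ is $\Upsilon(0)/\gamma$, where
$$\Upsilon(s)=\sum_{(t,v)\in\Lambda}\psi\{\gamma(t+sv_1)\}\,a(v)\,v_1 .$$
The terms decay exponentially in $|t|$, locally uniformly in $s\in\mathbb C$. So $\Upsilon$ is meromorphic.

At each odd multiple $\zeta_0$ of $i\pi$, we have $F'(\zeta)\sim-(\zeta-\zeta_0)^{-2}$. If a term of $\Upsilon$ has a pole at $s_0$, then $\zeta_0=i\gamma v_1\operatorname{Im}s_0$. Its coefficient of $(s-s_0)^{-2}$ is therefore $-i\,a(v)\operatorname{Im}(s_0)/\gamma$. These coefficients have a common argument and cannot cancel. Some term does have a pole, so $\Upsilon$ is not identically zero.

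Hence $\Upsilon(s)\ne0$ for almost every real $s$. The shears $(t,v)\mapsto(t+sv_1,v)$ preserve Haar measure. By Fubini's theorem, $\Upsilon(0)\ne0$ almost surely. ∎

### 6.4 Proofs of Section 4

*Proof of Theorem 6.* Write $\theta=\theta^*$. We have $\alpha<\sqrt n$ and $n^{-1/2}=o(\alpha^{-2}+\alpha N^{-2})$. By (2.1) and Theorem 1, it suffices to show that $b_n\gtrsim\alpha^{-2}+\alpha N^{-2}$ with probability bounded below.

Here $a_n(z)=(1-|z_1|)_+(1-|z_2|)_+$, so
$$b_n=\frac1N\sum_{\Lambda_\alpha}\psi(t)\,v\,(1-|v|)_+\,(1-|\theta v-t/\alpha|)_+ .$$
For $0<|v|<1$, the quantity $\alpha\{(1-|\theta v-t/\alpha|)_+-(1-\theta|v|)\}$ is bounded by $|t|$ and tends to $t\operatorname{sgn}v$. By (6.1) and dominated convergence,
$$b_n=\{\pi^2/9+o_P(1)\}\,\alpha^{-2}+\alpha^{-1}\mathcal E,\qquad\mathcal E=\frac\alpha N\sum_{\Lambda_\alpha}\psi(t)\Phi(v), \tag{6.13}$$
where $\Phi(v)=v(1-|v|)_+(1-\theta|v|)$. Integration by parts gives, as $|s|\to\infty$,
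$$\hat\Phi(s)=\frac{i(1-\theta)\sin(2\pi s)}{2\pi^2s^2}+O(|s|^{-3}).$$

Put $L=N/\alpha\to\infty$ and $q_0=\alpha/m$. By Poisson summation,
$$\mathcal E=\sum_{\xi\in\Lambda'}\hat\psi(\xi_1)\hat\Phi(L\xi_2),\qquad\Lambda'=\{(q/q_0,\ q_0(l-q\theta)):q,l\in\mathbb Z\}.$$
The lattice $\Lambda'$ has covolume one. The terms with $q=0$ vanish. Those with a given $q\ne0$ have total absolute value
$$\lesssim e^{-|q|/q_0}(m\|q\theta\|)^{-2}=L^{-2}e^{-|q|/q_0}(q_0\|q\theta\|)^{-2}. \tag{6.14}$$

By passing to subsequences, we may assume that $q_0$ is bounded or tends to infinity. If it is bounded, (3.2) and (6.14) give $\mathcal E=O(m^{-2})=o(1/\alpha)$ almost surely. Also $\alpha N^{-2}=o(\alpha^{-2})$, so (6.13) proves the claim.

Let $q_0\to\infty$ and fix a small $\epsilon>0$. Consider the event that $\Lambda'$ has a primitive vector $\xi^0\in[1,2]\times[\epsilon/2,\epsilon]$. Each reduced fraction $l/q\in[1/3,2/3]$ with $q_0\le q\le2q_0$ contributes an interval of $\theta$ of length $\epsilon/(2qq_0)$. These intervals are disjoint and their number has order $q_0^2$. Their union thus has probability $\gtrsim\epsilon$. On this union we split $L^2\mathcal E$ into three parts. The constants below do not depend on $\epsilon$.

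First, the multiples of $\xi^0$ contribute
$$(\xi_2^0)^{-2}\{(1-\theta)\,\Pi(\xi^0_1,L\xi_2^0)+o(1)\},\qquad\Pi(x,s)=\sum_{j\ge1}\frac{i\hat\psi(jx)\sin(2\pi js)}{\pi^2j^2}.$$
For $x\in[1,2]$, the function $\Pi(x,\cdot)$ is odd, periodic and uniformly bounded. Its first Fourier coefficient is bounded away from zero. It therefore exceeds a fixed positive constant on a fixed fraction of each period. As $\theta$ crosses one of our intervals, $L\xi_2^0$ crosses $L\epsilon/2\to\infty$ periods. So the first part is $\gtrsim\epsilon^{-2}$ on an event of probability $\gtrsim\epsilon$.

Second, consider the other vectors with $|\xi_1|\le1/(2\epsilon)$. The determinant $j=\xi_1^0\xi_2-\xi_2^0\xi_1$ is a nonzero integer, so $|\xi_2|\ge|j|/4$. For a given $j$, the values of $\xi_1$ are at least one apart. This part is $\lesssim\sum_{j\ne0}j^{-2}\lesssim1$.

Third, consider the other vectors with $|\xi_1|>1/(2\epsilon)$. The variable $\|q\theta\|$ has a uniformly bounded density, so
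$$E\big[1\wedge e^{-|q|/q_0}(q_0\|q\theta\|)^{-2}\big]\lesssim q_0^{-1}e^{-|q|/(2q_0)}.$$
Sum over $|q|>q_0/(2\epsilon)$ and use (6.14). This part is $O(1)$ outside an event of probability $O(e^{-1/(4\epsilon)})$.

For a small enough fixed $\epsilon$, we conclude that $L^2\mathcal E\ge1$ with probability bounded below. Since $\alpha^{-1}L^{-2}=\alpha N^{-2}$, (6.13) completes the proof. ∎
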